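\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}

\title{A note on proving approximate Karush--Kuhn--Tucker conditions
without subdifferential calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuyen, Yao and Wen (arXiv:1711.08551) showed that every local weak efficient
solution of a locally Lipschitz multiobjective problem satisfies an approximate
Karush--Kuhn--Tucker (AKKT) condition in terms of Mordukhovich subdifferentials,
with explicit constraint multipliers and an estimate for the objective values.
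Their proof depends on the sum, maximum and chain rules of variational analysis.
In this note, we give a short proof of the whole theorem directly from the
definition of the subdifferential. The three rules are replaced by the
computation of one ordinary gradient.
\end{abstract}

\section{Introduction}

Approximate Karush--Kuhn--Tucker (AKKT) conditions ask that the multiplier rule
hold with a vanishing error along a sequence tending to the point under study.
Their advantage is that they are necessary for optimality whether or not a
constraint qualification holds. For smooth scalar problems, see
\cite{Andreani2011,Andreani2010}; for smooth multiobjective problems, see Giorgi,
Jim\'enez and Novo \cite{Giorgi16}. The proofs use the quadratic penalty method,
as did McShane's proof of the multiplier rule \cite{McShane73}. In the smooth
scalar case this method needs only the Weierstrass theorem and the vanishing of
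the gradient at an interior minimum; see \cite{Haeser24} for a recent account.

\medskip
Tuyen, Yao and Wen \cite[Theorem 3.1]{TYW} obtained the AKKT condition for
multiobjective problems with locally Lipschitz data. Their penalty function is
nonsmooth, and they estimate its subdifferential by the sum, chain and maximum
rules \cite[Theorems 3.36, 3.41 and 3.46]{mor06}, which in \cite{mor06} rest on
the extremal principle. The later proofs of Mehlitz for scalar problems have the
same dependence: \cite[Theorem 3.2]{Mehlitz20} uses the sum rule, and
\cite[Proposition 2.2]{Mehlitz21} uses the sum and chain rules. In all three
proofs, the difficulty caused by nonsmoothness is carried by the quoted rules.

\medskip
This suggests a question: {\em Can the Lipschitz multiobjective theorem be proved
with the tools that suffice in the smooth scalar case?} We show that it can. We
evaluate each nonsmooth function at a variable of its own, tie that variable to
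$x$ by a quadratic term, and insert the results into a smooth monotone penalty.
The function so obtained is differentiable in $x$, and its gradient already has
the form of the AKKT sum. No calculus rule for subdifferentials, variational
principle or separation theorem is needed. The only price is an auxiliary
parameter $\nu$, and the limit $\nu\to\infty$ is the one that occurs in the
definition of the Mordukhovich subdifferential.

\medskip
The ingredients are classical. The quadratic penalty, and the argument that the
penalized points converge, are those of \cite{McShane73,Giorgi16,TYW}. The
quadratic regularization is Moreau's \cite{Moreau65}. Separating variables by
quadratic terms is standard for viscosity solutions \cite{CIL92} and in proofs of
fuzzy sum rules; see \cite[Chapter 3]{Borwein05} and \cite[Chapter 1]{CLSW98}.
The logarithm of a sum of exponentials is a familiar substitute for a maximum; it
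is used to prove Gordan's theorem in \cite[Section 2.2]{BorweinLewis} and to
scalarize smooth multiobjective problems in \cite{Lin24}. Our contribution is to
combine these devices in one auxiliary problem that yields all the conclusions
of the theorem. We have not found this proof in the literature.

\medskip
Section \ref{Preliminaries} contains the definition of the subdifferential and
the one consequence of it that we need. Section \ref{Main} contains the theorem,
its proof and some remarks.

\section{Preliminaries}\label{Preliminaries}

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar
product and norm, $\inte S$ is the interior of a set $S$, and $t^+:=\max(t,0)$.
For $u\colon\R^n\to\R$, we write $\epi u:=\{(y,\alpha):\alpha\geqq u(y)\}$.

\begin{definition}\label{subdiff}
(See \cite{mor06}) Let $S$ be a subset of a Euclidean space and
$\varepsilon\geqq0$. A vector $a^*$ is an {\em $\varepsilon$-normal} to $S$ at
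$a\in S$ if
\[
\limsup_{b\to a,\ b\in S\setminus\{a\}}
\frac{\langle a^*,b-a\rangle}{\|b-a\|}\leqq\varepsilon .
\]
The {\em limiting normal cone} $N(a;S)$ consists of all limits of
$\varepsilon_k$-normals to $S$ at points $a^k\in S$, where $a^k\to a$ and
$\varepsilon_k\to0^+$. The {\em Mordukhovich subdifferential} of
$u\colon\R^n\to\R$ at $x$ is
\[
\partial u(x):=\{v\in\R^n:(v,-1)\in N((x,u(x));\epi u)\}.
\]
\end{definition}

The following property of Moreau's regularization is well known; compare
\cite[Chapter 1]{CLSW98}. We include its proof.

\begin{proposition}\label{prox}
Let $u\colon\R^n\to\R$ be Lipschitz on a closed ball $B$, and let $w^\nu\in B$
converge to $x$ as $\nu\to\infty$ through a subsequence of $\N$. Suppose that
$y^\nu$ minimizes $u(\cdot)+\frac\nu2\|w^\nu-\cdot\|^2$ over $B$, with minimum
value $z^\nu$, and put $v^\nu:=\nu(w^\nu-y^\nu)$. Then $z^\nu\to u(x)$ and
$\{v^\nu\}$ is bounded. If $x\in\inte B$, then every accumulation point of
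$\{v^\nu\}$ lies in $\partial u(x)$.
\end{proposition}

\begin{proof}
We have $u(y^\nu)\leqq z^\nu\leqq u(w^\nu)$. If $L$ is a Lipschitz modulus of $u$
on $B$, the second inequality gives
$\frac\nu2\|w^\nu-y^\nu\|^2\leqq L\|w^\nu-y^\nu\|$. Hence $\|v^\nu\|\leqq2L$,
$y^\nu\to x$ and $z^\nu\to u(x)$. For $y\in B$ and $\alpha\geqq u(y)$, expanding
the square in $\alpha+\frac\nu2\|w^\nu-y\|^2\geqq z^\nu$ gives
\[
\langle v^\nu,y-y^\nu\rangle-(\alpha-u(y^\nu))\leqq\frac\nu2\|y-y^\nu\|^2 .
\]
If $x\in\inte B$, then $y^\nu\in\inte B$ for large $\nu$, so $(v^\nu,-1)$ is an
$\varepsilon$-normal to $\epi u$ at $(y^\nu,u(y^\nu))$ for every
$\varepsilon\geqq0$. The last assertion now holds by Definition \ref{subdiff}.
\end{proof}

\section{Main results}\label{Main}

Let $f_l$, $g_i$, $h_j\colon\R^n\to\R$ be locally Lipschitz, where
$l\in\mathcal L:=\{1,\ldots,p\}$, $i\in\mathcal I:=\{1,\ldots,m\}$ and
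$j\in\mathcal J:=\{1,\ldots,r\}$. The sets $\mathcal I$ and $\mathcal J$ may be
empty. The problem under study is
\begin{equation}\label{problem}
\text{minimize}\ \ f(x)=(f_1(x),\ldots,f_p(x))\ \ \text{over}\ \
x\in\mathcal F,\tag{MOP}
\end{equation}
where $\mathcal F:=\{x\in\R^n: g_i(x)\leqq0\ (i\in\mathcal I),\
h_j(x)=0\ (j\in\mathcal J)\}$.

\begin{definition}
A point $\bar x\in\mathcal F$ is a {\em local weak efficient solution} of
\eqref{problem} if some neighborhood of $\bar x$ contains no $x\in\mathcal F$
with $f_l(x)<f_l(\bar x)$ for all $l\in\mathcal L$.
\end{definition}

\begin{definition}
(See \cite[Definition 3.2]{TYW}) Denote by $\mathfrak m(x;\lambda,\mu,\tau)$ the
distance from the origin to the set
\[
\sum_{l=1}^p\lambda_l\,\partial f_l(x)+\sum_{i=1}^m\mu_i\,\partial g_i(x)
+\sum_{j=1}^r\tau_j\,[\partial h_j(x)\cup\partial(-h_j)(x)].
\]
Sequences $\{x^k\}\subset\R^n$ and
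$\{(\lambda^k,\mu^k,\tau^k)\}\subset\R^p_+\times\R^m_+\times\R^r$ satisfy the
{\em AKKT condition} at $\bar x\in\mathcal F$ if
\begin{enumerate}
\item[(A0)] $x^k\to\bar x$;
\item[(A1)] $\mathfrak m(x^k;\lambda^k,\mu^k,\tau^k)\to0$;
\item[(A2)] $\sum_{l=1}^p\lambda^k_l=1$ for all $k$;
\item[(A3)] for each $i$ with $g_i(\bar x)<0$, one has $\mu_i^k=0$ for all large
$k$.
\end{enumerate}
\end{definition}

Replacing $h_j$ by $-h_j$ changes neither $\mathcal F$ nor the AKKT condition.
The next result is \cite[Theorem 3.1]{TYW}. There this replacement is made during
the proof; we put it in the statement because it cannot be omitted (Remark
\ref{sign}).

\begin{theorem}\label{main}
Let $\bar x$ be a local weak efficient solution of \eqref{problem}. Then the AKKT
condition holds at $\bar x$ for some sequences $\{x^k\}$ and
$\{(\lambda^k,\mu^k,\tau^k)\}$. After replacing some of the $h_j$ by $-h_j$ if
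necessary, these sequences can be taken to satisfy also, for every $k\in\N$,
\begin{enumerate}
\item[{\rm(E1)}] $\mu_i^k=b_k\,g_i(x^k)^+$ $(i\in\mathcal I)$ and
$\tau_j^k=c_kh_j(x^k)\geqq0$ $(j\in\mathcal J)$, with $b_k,c_k>0$;
\item[{\rm(E2)}] $f_l(x^k)-f_l(\bar x)+\frac12\big[\sum_{i=1}^m\mu_i^kg_i(x^k)
+\sum_{j=1}^r\tau_j^kh_j(x^k)\big]\leqq0$ $(l\in\mathcal L)$.
\end{enumerate}
If no replacement is made, the same holds with $|h_j(x^k)|$ in place of
$h_j(x^k)$.
\end{theorem}

\begin{proof}
By translation, assume that $\bar x=0$ and $f(0)=0$. List the functions $f_l$,
$g_i$, $h_j$, $-h_j$ as $u_1,\ldots,u_q$, with $u_l=f_l$ for $l\leqq p$, so that
$\mathcal F=\{x:u_s(x)\leqq0\text{ for all }s>p\}$. Take a closed ball $B$
centered at $0$ on which every $u_s$ is Lipschitz and which contains no feasible
point where all the $f_l$ are negative.

\medskip\noindent
{\em Step 1: construction of $x^k$ and $\lambda^k$.} Fix $k\in\N$. For
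$\nu\in\N$, consider the continuous function of $(x,y_1,\ldots,y_q)\in B^{q+1}$
given by
\[
\Phi_\nu:=\frac1\nu\ln\sum_{l=1}^pe^{\nu z_l}+\frac k2\sum_{s>p}(z_s^+)^2
+\frac12\|x\|^2,\quad\text{where}\quad z_s:=u_s(y_s)+\frac\nu2\|x-y_s\|^2 .
\]
Let $(w^\nu,y_1^\nu,\ldots,y_q^\nu)$ be a minimizer. Since $y_s$ enters only
through $z_s$, and $\Phi_\nu$ is nondecreasing in $z_s$, we may choose each
$y_s^\nu$ to minimize $u_s(\cdot)+\frac\nu2\|w^\nu-\cdot\|^2$ over $B$. Let
$z_s^\nu$ be the corresponding value of $z_s$, and put
\[
v_s^\nu:=\nu(w^\nu-y_s^\nu),\qquad
\theta_l^\nu:=e^{\nu z_l^\nu}\big/\big(e^{\nu z_1^\nu}+\cdots+e^{\nu z_p^\nu}\big).
\]
The first term of $\Phi_\nu$ is at least $z_l$ for each $l\in\mathcal L$, and
$\Phi_\nu(0,\ldots,0)=(\ln p)/\nu$. Hence
\begin{equation}\label{value-nu}
z_l^\nu+\frac k2\sum_{s>p}\big((z_s^\nu)^+\big)^2+\frac12\|w^\nu\|^2
\leqq\frac{\ln p}{\nu},\qquad l\in\mathcal L.
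\end{equation}
Moreover, $\Phi_\nu$ is differentiable in $x$. If $w^\nu\in\inte B$, its gradient
in $x$ vanishes at the minimizer:
\begin{equation}\label{grad-nu}
\sum_{l=1}^p\theta_l^\nu v_l^\nu+k\sum_{s>p}(z_s^\nu)^+v_s^\nu+w^\nu=0.
\end{equation}
Along a subsequence of $\nu$, the points $w^\nu$ converge to some $x^k\in B$, and
the vectors $\theta^\nu$ converge to some $\lambda^k\in\R^p_+$ satisfying (A2).
By Proposition \ref{prox}, $z_s^\nu\to u_s(x^k)$, and we may assume that each
$\{v_s^\nu\}$ converges; its limit lies in $\partial u_s(x^k)$ if
$x^k\in\inte B$. In the limit, \eqref{value-nu} and \eqref{grad-nu} become
\begin{gather}
f_l(x^k)+\frac k2\sum_{s>p}\big(u_s(x^k)^+\big)^2+\frac12\|x^k\|^2\leqq0,
\qquad l\in\mathcal L,\label{value}\\
-x^k\in\sum_{l=1}^p\lambda_l^k\,\partial f_l(x^k)
+k\sum_{s>p}u_s(x^k)^+\,\partial u_s(x^k)\qquad\text{if }x^k\in\inte B.
\label{grad}
\end{gather}

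\noindent
{\em Step 2: convergence.} Let $\tilde x\in B$ be an accumulation point of
$\{x^k\}$. Dividing \eqref{value} by $k$ and passing to the limit shows that
$\tilde x\in\mathcal F$. Dropping the middle term of \eqref{value} shows that
$f_l(\tilde x)\leqq-\frac12\|\tilde x\|^2$ for all $l$. By the choice of $B$, we
get $\tilde x=0$. Thus (A0) holds, and \eqref{grad} applies for all large $k$.

\medskip\noindent
{\em Step 3: the multipliers.} Put $\mu_i^k:=k\,g_i(x^k)^+$ and
$\tau_j^k:=k|h_j(x^k)|$. Then (A3) follows from (A0). Of the two numbers
$h_j(x^k)^+$ and $(-h_j(x^k))^+$, one equals $|h_j(x^k)|$ and the other is zero.
Therefore \eqref{grad} gives
$\mathfrak m(x^k;\lambda^k,\mu^k,\tau^k)\leqq\|x^k\|$ for large $k$, which proves
(A1). For the same reason, the middle term of \eqref{value} equals
$\frac12\big[\sum_i\mu_i^kg_i(x^k)+\sum_j\tau_j^k|h_j(x^k)|\big]$. So (E1) and
(E2) hold with $|h_j(x^k)|$ in place of $h_j(x^k)$. Finally, pass to a
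subsequence on which each $h_j(x^k)$ is always nonnegative or always negative,
and replace $h_j$ by $-h_j$ in the second case. This removes the absolute values.
\end{proof}

We close with three comments, none of which is used above.

\begin{remark}\label{sign}
The choice of signs is needed. Take $n=p=r=1$, $m=0$, $f_1(x)=h_1(x)=x$ and
$\bar x=0$. Condition (E1) forces $x^k\geqq0$, and then (E2) forces $x^k=0$.
Hence $\tau_1^k=0$ and, by (A2), $\mathfrak m=1$ for all $k$, so (A1) fails. With
$h_1(x)=-x$ instead, all the conditions hold for $x^k=-1/k$ and
$\lambda_1^k=\tau_1^k=1$.
\end{remark}

\begin{remark}
If $h_j$ is continuously differentiable, the two terms of \eqref{grad} that come
from $h_j$ and $-h_j$ add up to $kh_j(x^k)\nabla h_j(x^k)$. Taking the signed
multipliers $\tau_j^k:=kh_j(x^k)$, we obtain the gradient form of the condition
given in \cite[Remark 3.1]{TYW}, with no change of signs. When all the data are
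smooth, this is \cite[Theorem 3.1]{Giorgi16}.
\end{remark}

\begin{remark}
Theorem \ref{main} contains the basic case of the sum rule, so any proof of it
must either quote a result of that kind or do the corresponding work. Indeed, let
$\varphi_1,\varphi_2$ be locally Lipschitz and let $\varphi_1+\varphi_2$ have a
local minimum at $\bar x$. Then $(\bar x,0)$ is a local weak efficient solution
of the unconstrained problem with objectives $\varphi_1(x)+t$ and
$\varphi_2(x)-t$, whose subdifferentials are $\partial\varphi_1(x)\times\{1\}$
and $\partial\varphi_2(x)\times\{-1\}$. Condition (A2) and the last coordinate in
(A1) give $\lambda^k\to(\frac12,\frac12)$. Since $\partial\varphi_1$ and
$\partial\varphi_2$ are locally bounded and have closed graphs, the other
coordinates give $0\in\partial\varphi_1(\bar x)+\partial\varphi_2(\bar x)$. In
the proof above, this work is done by Proposition \ref{prox} and equation
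\eqref{grad-nu}, which at the same time take the place of the maximum and chain
rules.
\end{remark}

\end{document}
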